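\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Rate Region of Resilient Linear Secure Aggregation in Cyclic Hierarchical Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weng, Zhang, Zhao, Caire, Xiao and Skoglund stated the optimal communication and key rates for linear secure aggregation when each of $K$ clients reaches $d$ cyclically consecutive relays out of $K$, and any $s<d$ relays may fail. We give a short, self-contained proof of their formula when $d<K$ or $s=0$. The scheme is explicit and rests on one identity for roots of unity. The converse averages elementary entropy inequalities. In the remaining case, $d=K$ and $s\ge1$, the formula is false, and we determine the correct region. The scheme may choose the input length. The results hold for every admissible prime with linear decoding, and for primes up to an explicit bound with arbitrary decoding. Above that bound, nonlinear decoding achieves smaller rates.
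\end{abstract}

\section{Introduction}

\subsection{Hierarchical Federated Learning (HFL)}
In HFL, clients send their local models to a server through a layer of relays. Links on either hop can fail, so each client uses several relays. The server should obtain the sum of all the models despite the failures, and should learn nothing more. A relay should learn nothing at all. The question is how much communication and how much secret key this takes.

\subsection{Information-Theoretic Secure Aggregation}
Zhao and Sun \cite{ZS} studied secure aggregation with perfect secrecy, and Zhang \emph{et al.} \cite{HSA} considered hierarchical networks. For cyclic networks without failures, the rate region was found in \cite{cyclic} for $d<K$. For $d=K$, that work places the optimal individual key rate between $1/K$ and $1/(K-1)$. Weng \emph{et al.} \cite[Theorem~1]{Weng} stated the region with $s$ failures, and their theorem is our subject.

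The achievability proof in \cite{Weng} combines the gradient codes of \cite{YA} with a key matrix from \cite{cyclic}. Its server security argument separates $d\le K/2$ from $d>K/2$, and refers to \cite{cyclic} when the server hears at least $K-s$ relays. The converse counts degrees of freedom and appeals to network symmetry. For $d=K$ and $s=0$ it excludes the rate $1/K$, which does not by itself give the bound $1/(K-1)$.

We use several known ideas. Encoding by polynomials that vanish at the unreachable relays is due to Ye and Abbe \cite{YA}. Roots of unity serve as evaluation points for gradient codes in \cite{RTTD}, and as key coefficients for ring networks in \cite{graphs}. Zero-sum keys of Vandermonde type appear in \cite{HSA}, and extension fields are used in \cite{ZS}. Our averaging over cyclic windows is the sliding-window argument of Jiang, Marukala and Liu \cite{JML}. Bounding the source key by the entropy of the server's view minus that of the sum is standard in secure gradient coding \cite{WSJC,ZHWQ}. There, the key rate $(K-d)/(d-s)$ is known for cyclic assignment at optimal communication cost \cite{ZHWQ}.

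\subsection{Our Contributions}
\begin{itemize}
\item We give one explicit scheme for all $d<K$. The keys and the code use the same roots of unity, so a single identity, \eqref{eq:identity}, gives both key cancellation and server security. No matrix has to be searched for, and there is no case split at $d=K/2$.
\item We give a short converse that assumes no symmetry of the scheme and includes both bounds involving $1/(K-1)$. It applies to linear schemes under the decoding assumption (D) of Section~\ref{sec:model}.
\item We show that the statement in \cite{Weng} needs both of our restrictions. It is false for $d=K$ and $s\ge1$, and it is false if (D) is dropped. For $d=K$ and $s\ge1$ we find the true region under (D). The extra construction is in the Appendix and is not used for Theorem~\ref{thm:main}.
\end{itemize}

\section{Problem Formulation}\label{sec:model}
We use the model of \cite{Weng}. Fix integers $K,q\ge2$ and $0\le s<d\le K$, and a prime $p>K(q-1)$. In particular $p>K$. Put
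\[
r=d-s,\qquad n=K-s,\qquad \lambda=\frac{\log p}{\log q}.
\]
Clients and relays are indexed by $[K]=\{1,\dots,K\}$, read modulo $K$.

Client $k$ holds an input $\Theta_k\in\{0,\dots,q-1\}^L\subset\F_p^L$ and a key $S_k$ computed from a source key $S_\Sigma$. The inputs are independent of each other and of $S_\Sigma$, and a scheme must work for all such input distributions. The length $L$ is chosen by the scheme; the scheme in \cite{Weng} likewise needs $r\mid L$. Write $\Theta=(\Theta_1,\dots,\Theta_K)$ and $\Theta_\Sigma=\sum_k\Theta_k\in\F_p^L$. Since $p>K(q-1)$, this sum determines the integer sum.

Client $k$ sends $X_{m,k}$ to each relay $m$ in
\[
\mathcal R_k=\{k,k-1,\dots,k-d+1\}.
\]
This message is an $\F_p$-linear function of $\Theta_k$ and of symbols computed from $S_k$. We set $X_{m,k}=0$ for $m\notin\mathcal R_k$. If relay $m$ receives all of $X_m=(X_{m,k})_k$, it sends the server a linear function $Y_m$ of $X_m$. For $\V\subseteq[K]$, write $Y_\V=(Y_m)_{m\in\V}$ and $X_{\V,k}=(X_{m,k})_{m\in\V}$.

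\noindent\textbf{Correctness.} Any $n$ relays suffice:
\begin{equation}
H(\Theta_\Sigma\mid Y_\V)=0\quad\text{if }|\V|\ge n.\label{eq:correct}
\end{equation}
The converse in \cite{Weng} treats decoding as linear. We make the following weaker assumption explicit.
\begin{itemize}
\item[(D)] The server decodes by $\F_p$-linear maps, or else $p\le2K(q-1)+1$.
\end{itemize}
By Bertrand's postulate, the second alternative holds for the smallest admissible prime.

\noindent\textbf{Security.} A failure only removes messages from a view, so the requirements for all failure patterns reduce to
\begin{align}
I(\Theta;X_m)&=0\quad\text{for all }m,\label{eq:relay}\\
I(\Theta;Y_{[K]}\mid\Theta_\Sigma)&=0.\label{eq:server}
\end{align}

\noindent\textbf{Performance metrics.} The rates of a scheme are
\begin{align*}
R_1&=\max_k\frac{\sum_mH(X_{m,k})}{L\log p},&
R_2&=\frac{\sum_mH(Y_m)}{KL\log p},\\
R_S&=\max_k\frac{H(S_k)}{L\log q},&
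R_{S_\Sigma}&=\frac{H(S_\Sigma)}{L\log q}.
\end{align*}
The region $\mathcal C^*$ is the closure of the set of tuples that are coordinatewise at least the rates of some scheme satisfying \eqref{eq:correct}--\eqref{eq:server} and (D). Our schemes have linear keys and linear decoders. The converse allows arbitrary key distributions.

\section{Main Results}

\begin{theorem}[the region of \cite{Weng}]\label{thm:main}
In the model of Section~\ref{sec:model}, including (D), suppose that $d<K$ or $s=0$. Then $\mathcal C^*$ consists of the tuples with
\begin{align*}
R_1&\ge\frac{d}{d-s},\\
R_2&\ge\max\Big\{\frac1{d-s},\frac1{K-1}\Big\},\\
R_S&\ge\max\Big\{\frac1{d-s},\frac1{K-1}\Big\}\frac{\log p}{\log q},\\
R_{S_\Sigma}&\ge\frac{\max\{d,K-d\}}{d-s}\cdot\frac{\log p}{\log q}.
\end{align*}
\end{theorem}

\begin{theorem}[the remaining case]\label{thm:rest}
In the same model, suppose that $d=K$ and $s\ge1$. If $n=1$, then $\mathcal C^*$ is empty. If $n\ge2$, it consists of the tuples with
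\begin{align*}
R_1&\ge\frac Kn,& R_2&\ge\frac1{n-1},\\
R_S&\ge\frac{K\lambda}{n(K-1)},& R_{S_\Sigma}&\ge\frac{K\lambda}{n}.
\end{align*}
\end{theorem}

\begin{remark}
In \cite{Weng}, the formula of Theorem~\ref{thm:main} is also asserted for $d=K$ and $s\ge1$. It would allow $R_2=1/n$, which \eqref{eq:ramp} below rules out. The scheme of \cite{Weng} would need $K$ keys that are independent and also sum to zero.
\end{remark}

\begin{remark}
The bound on $p$ in (D) is sharp. Let $N=K(q-1)$ and $p>2N+1$. Take a linear map $M:\F_p^{p-1}\to\F_p^{p-2}$ with kernel spanned by $(1,2,\dots,p-1)$. Each nonzero kernel vector has an entry $N+1$, which is not in $\{-N,\dots,N\}$ modulo $p$. So $M$ is injective on the set $\{0,\dots,N\}^{p-1}$ of possible sums. Compress the inputs blockwise by $M$ and run the schemes below, which are correct and secure for all inputs over $\F_p$. A nonlinear decoder then recovers the sum, and all four rates are multiplied by $(p-2)/(p-1)$.
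\end{remark}

\section{Achievability}

\subsection{Example}
Take $K=5$, $d=3$, $s=1$, $q=3$, $p=11$ and $L=2$. The element $3$ has order $5$ in $\F_{11}$, and relay $m$ is assigned the point $3^m$. With $Z_1,Z_2,Z_3$ independent and uniform, put
\begin{align*}
S_k&=3^{-k}Z_1+3^{-2k}Z_2+3^{-3k}Z_3,\\
P_k&=(x-3^{k+1})(x-3^{k+2})=x^2-3^kx+5\cdot3^{2k}.
\end{align*}
Client $k$ sends its three relays their values of
\[
P_k\cdot\big(\Theta_k(2)x+\Theta_k(1)+3^k\Theta_k(2)+S_k\big).
\]
Each relay sees three independent keys, and adds what it receives. Since $\sum_kS_kP_k=6Z_1x+3Z_2$, the relays forward values of
\[
\Theta_\Sigma(2)x^3+\Theta_\Sigma(1)x^2+(\alpha+6Z_1)x+(\beta+3Z_2),
\]
where $\alpha$ and $\beta$ depend only on the inputs. Any four values determine this cubic. Its top two coefficients are the sum, and the other two are uniform noise.

\subsection{General Scheme}

\subsubsection{Rationale}
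As in the example, the relays will hold values of one polynomial of degree less than $n$. Its top $r$ coefficients are the sum. We choose the keys so that each of the other $K-d$ coefficients is masked by its own source key symbol.

\subsubsection{Construction}
Let $d<K$, and put $u=K-d$ and $t=\max\{d,u\}<K$. Since $p\nmid K$, some finite field $\F=\F_{p^e}$ contains an element $\omega$ of order $K$. Take $L=er$. Using a basis of $\F$ over $\F_p$, view $\Theta_k$ as a polynomial $\Theta_k(x)\in\F[x]$ of degree less than $r$.

Let $S_\Sigma=(Z_1,\dots,Z_t)$ be uniform on $\F^t$, and define
\[
S_k=\sum_{j=1}^{t}\omega^{-jk}Z_j,\qquad
P_k(x)=\prod_{i=1}^{u}(x-\omega^{k+i}).
\]
Thus $P_k(\omega^m)\ne0$ exactly when $m\in\mathcal R_k$. Client $k$ divides with remainder,
\[
x^u\Theta_k(x)=P_k(x)Q_k(x)+\rho_k(x),\qquad\deg\rho_k<u.
\]
The messages are
\begin{equation}
X_{m,k}=P_k(\omega^m)\big(Q_k(\omega^m)+S_k\big),\quad
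Y_m=\sum_kX_{m,k}.\label{eq:scheme}
\end{equation}
All these maps are $\F_p$-linear.

\subsubsection{Achievability Proof}
Write $P_0=\sum_{j=0}^uc_jx^{u-j}$. Every $c_j$ is nonzero. Indeed, if one vanished, the equations $P_0(\omega^i)=0$ for $1\le i\le u$ would be a nonsingular Vandermonde system in the other $u$ coefficients, forcing $P_0=0$.

Multiplying the roots by $\omega^k$ gives $P_k=\sum_jc_j\omega^{jk}x^{u-j}$. Also $\sum_k\omega^{ik}=0$ for $0<|i|<K$. Therefore
\begin{equation}
\sum_kS_kP_k(x)=K\sum_{j=1}^uc_jZ_jx^{u-j}.\label{eq:identity}
\end{equation}
As $Kc_j\ne0$, this is a uniformly random polynomial of degree less than $u$. By \eqref{eq:scheme}, $Y_m=F(\omega^m)$, where
\begin{equation}
F=x^u\Theta_\Sigma(x)-\sum_k\rho_k+\sum_kS_kP_k.\label{eq:F}
\end{equation}

\textit{Correctness:} We have $\deg F<u+r=n$, so the server can interpolate $F$ from any $n$ relays. The coefficients of $x^u,\dots,x^{n-1}$ form $\Theta_\Sigma$.

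\textit{Relay Security:} Any $d$ keys are independent and uniform, because their coefficients on $Z_1,\dots,Z_d$ form a nonsingular Vandermonde matrix. By \eqref{eq:scheme}, the $d$ messages received by a relay are uniform on $\F^d$, whatever the inputs.

\textit{Server Security:} Fix the inputs. By \eqref{eq:identity} and \eqref{eq:F}, $F$ is $x^u\Theta_\Sigma(x)$ plus a uniform polynomial of degree less than $u$. So the law of $F$, and hence of $Y_{[K]}$, depends only on $\Theta_\Sigma$.

\textit{Metrics:} An input has $r$ symbols of $\F$, each message and each individual key has one, and the source key has $t$. The rates are $(d/r,\,1/r,\,\lambda/r,\,t\lambda/r)$. Since $r\le K-1$, these are the rates in Theorem~\ref{thm:main}.

For $d=K$ and $s=0$, leave one link of each client idle, as in \cite{cyclic}, and use the scheme for $d=K-1$. Its rates $(1,\frac1{K-1},\frac\lambda{K-1},\lambda)$ are again those in Theorem~\ref{thm:main}.

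\section{Converse}
This section applies to all $0\le s<d\le K$. We first enlarge the input alphabet.

\begin{lemma}\label{lem:uniform}
A scheme satisfying (D) remains correct and secure, with the same rates, when the inputs are independent and uniform on $\F_p^L$.
\end{lemma}

\begin{IEEEproof}
For fixed inputs $\theta\in\F_p^{KL}$, any collection of messages has the form $A\theta+W$, where $A$ is a matrix and $W$ depends only on the keys. The vectors $\delta$ for which $A\delta+W$ has the law of $W$ are closed under addition, so they form a subspace. Note that $0$ and the unit vectors $e_{k,l}$ (client $k$, position $l$) are legal inputs.

For $X_m$, the subspace contains every $e_{k,l}$ by \eqref{eq:relay}. So the law of $X_m$ is the same for all $\theta$, which preserves relay security and the rates. For $Y_{[K]}$, it contains every $e_{k,l}-e_{k',l}$ by \eqref{eq:server}. So the law of $Y_{[K]}$ depends only on the sum, which preserves server security.

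A linear decoder that is correct on $0$ and on the unit vectors is correct on all $\theta$. Suppose instead that $p\le2K(q-1)+1$. By the above, whether two input tuples can produce the same $Y_\V$ depends only on the difference of their sums. Every difference in $\F_p^L$ occurs between legal tuples. So for $|\V|\ge n$, \eqref{eq:correct} excludes every nonzero difference.
\end{IEEEproof}

From now on the inputs are uniform on $\F_p^L$, entropies are in base $p$, and $\V$ denotes a set of $n$ relays. Put
\[
T_k=(\Theta_j,S_j)_{j\ne k},\qquad b_{m,k}=H(X_{m,k}\mid T_k).
\]
The variable $T_k$ is independent of $\Theta_k$ and determines the messages of all other clients. Given $T_k$, the messages $X_{\V,k}$ determine $Y_\V$, which in turn determines $\Theta_k$. Hence
\begin{equation}
\begin{split}
\sum_{m\in\V}b_{m,k}&\ge H(X_{\V,k}\mid T_k)\\
&=L+H(X_{\V,k}\mid\Theta_k,T_k).
\end{split}\label{eq:col}
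\end{equation}
The chain rule and relay security give
\begin{equation}
\sum_kb_{m,k}\le H(X_m)=H(X_m\mid\Theta).\label{eq:row}
\end{equation}

\subsubsection{Proof of the bound on $R_1$}
In \eqref{eq:col}, let $\V$ omit $s$ relays of $\mathcal R_k$. It follows that any $r$ of the $d$ numbers $b_{m,k}$, $m\in\mathcal R_k$, sum to at least $L$. Averaging gives
\begin{equation}
\sum_{m\in\mathcal R_k}b_{m,k}\ge\frac{dL}{r}.\label{eq:mean}
\end{equation}
Since $H(X_{m,k})\ge b_{m,k}$, we obtain $R_1\ge d/r$.

\subsubsection{Proof of the bounds on $R_2$}
For $0\le i\le K$, let
\[
g(i)=\frac1K\sum_kH(Y_{k+1},\dots,Y_{k+i}),
\]
so that $g(0)=0$ and $g(1)=R_2L$. Apply submodularity to a window of length $i$ and its shift by one, and average. This gives $g(i-1)+g(i+1)\le2g(i)$ for $0<i<K$, so $g$ is concave.

Since $n-r=K-d$, the relays $k+1,\dots,k+n-r$ do not hear client $k$. Their messages are functions of $T_k$. Therefore
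\[
g(n)-g(n-r)\ge\frac1K\sum_kH(Y_{k+1},\dots,Y_{k+n}\mid T_k)\ge L.
\]
By concavity,
\begin{equation}
g(1)\ge\frac{g(n)}n\ge\frac{g(n)-g(n-r)}r\ge\frac Lr.\label{eq:slope}
\end{equation}
Thus $R_2\ge1/r$.

Next we use the usual share-size argument from secret sharing. For $m\in\V$, the view $Y_\V$ determines $Y_m$ and $\Theta_\Sigma$, and these are independent by \eqref{eq:relay}. Hence $ng(1)\ge g(n)\ge g(1)+L$, that is,
\begin{equation}
(n-1)R_2\ge1.\label{eq:ramp}
\end{equation}
In particular $R_2\ge1/(K-1)$, and no scheme exists when $n=1$.

\subsubsection{Proof of the bounds on $R_S$}
Let $\sigma=\max_kH(S_k)$, so that $R_S=\lambda\sigma/L$. Relay security gives
\[
\sigma\ge H(X_{m,k}\mid\Theta)=H(X_{m,k})\ge b_{m,k}.
\]
By \eqref{eq:mean}, $R_S\ge\lambda/r$. For $d<K$ this is the required bound.

Now let $d=K$, so that $r=n$. For any $k$, any $\V$ and any $m\in\V$, use \eqref{eq:row} and then \eqref{eq:col}:
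\begin{align*}
\sum_jb_{m,j}&\le H\big((S_j)_{j\ne k}\big)+H(X_{m,k}\mid\Theta_k,T_k)\\
&\le(K-1)\sigma+\sum_{i\in\V}b_{i,k}-L.
\end{align*}
Let $b$ be the mean of all $K^2$ numbers $b_{m,k}$. Averaging over $k$, $\V$ and $m$ gives $Kb\le(K-1)\sigma+nb-L$. Since $b\ge L/n$ by \eqref{eq:mean},
\[
(K-1)\sigma\ge L+sb\ge KL/n.
\]
Thus $R_S\ge K\lambda/(n(K-1))$, which is $\lambda/(K-1)$ when $s=0$.

\subsubsection{Proof of the bounds on $R_{S_\Sigma}$}
Given the inputs, every message is a function of $S_\Sigma$. So \eqref{eq:row} gives $H(S_\Sigma)\ge\sum_kb_{m,k}$. Averaging over $m$ and using \eqref{eq:mean} yields $H(S_\Sigma)\ge dL/r$.

Similarly, server security gives
\[
H(S_\Sigma)\ge H(Y_\V\mid\Theta)=H(Y_\V\mid\Theta_\Sigma)\ge H(Y_\V)-L.
\]
Averaging over the windows of length $n$ and using \eqref{eq:slope} yields
\[
H(S_\Sigma)\ge g(n)-L\ge(K-d)L/r.
\]
This completes the proof of Theorem~\ref{thm:main} and of the converse part of Theorem~\ref{thm:rest}.

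\section{Conclusion}
For linear schemes under (D), with $d<K$ or $s=0$, the rate region of \cite{Weng} follows from one identity for roots of unity and a few averaged entropy inequalities. For $d=K$ and $s\ge1$, the same inequalities refute the stated formula, and the Appendix shows that they are tight whenever $K-s\ge2$.

\appendix[Achievability in Theorem~\ref{thm:rest}]
Let $d=K$ and $n\ge2$. Fix distinct nonzero $a_1,\dots,a_K\in\F_p$, and let $\F$ be a finite extension of $\F_p$, chosen below. Let $\mathcal P\subset\F[x,y]$ consist of the polynomials of degree less than $n$ in each variable, and put
\[
\mathcal N=\{h(xy):\deg h<n\},\qquad\mathcal I=\mathcal P/\mathcal N.
\]
Setting $x=a_m$, or setting $y=a_k$, maps $\mathcal N$ bijectively onto the univariate polynomials of degree less than $n$. So each $\theta\in\mathcal I$ has a unique representative $\theta^{(k)}$ that vanishes on $y=a_k$. Define $G_{m,k}\theta=\theta^{(k)}(a_m,y)$. It lies in the $(n-1)$-dimensional space $E_k$ of polynomials in $y$ of degree less than $n$ that vanish at $a_k$. We apply these maps coordinatewise on $\mathcal I^{K-1}=\mathcal I\otimes\F^{K-1}$.

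\textit{Scheme:} View the inputs as elements of $\mathcal I^{K-1}$. The source key is a uniform tuple $z=(z_1,\dots,z_K)$ with $z_k\in(\F^{n-1})^K$ and $\sum_kz_k=0$. For a linear map $B:(\F^{n-1})^K\to\mathcal I^{K-1}$, put
\[
S_k=Bz_k,\quad X_{m,k}=G_{m,k}(\Theta_k+S_k),\quad Y_m=\sum_kX_{m,k}.
\]

\textit{Choice of $B$:} We want each map $\Phi_m:z\mapsto(G_{m,k}Bz_k)_k$ to be a bijection onto $\prod_kE_k^{K-1}$. Both spaces have dimension $K(K-1)(n-1)$, and $\det\Phi_m$ is a polynomial over $\F_p$ in the entries of $B$. It suffices to find a suitable $B$ for each $m$ separately. The product of the $K$ determinants is then a nonzero polynomial, so it takes a nonzero value over a large enough $\F$.

Fix $m$, and identify $\F^{n-1}$ with the polynomials $w(x)$ of degree less than $n-1$. Let $B_jw\in\mathcal I$ be the class of $(x-a_m)(y-a_j)w(x)$. Then $G_{m,k}B_jw=-h(a_my)$, where $h$ is defined by
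\[
h(a_kx)=(a_k-a_j)(x-a_m)w(x).
\]
So $G_{m,k}B_j$ is zero for $j=k$ and injective for $j\ne k$. Let $v_1,\dots,v_K\in\F^{K-1}$ be the unit vectors and the all-ones vector; any $K-1$ of them are independent. Set
\[
B(w_1,\dots,w_K)=\sum_jB_jw_j\otimes v_j.
\]
If $\Phi_mz=0$, then each $z_k$ vanishes outside its $k$th block. The condition $\sum_kz_k=0$ now forces $z=0$, as required.

\textit{Correctness:} We have $Y_m=F(a_m,y)$, where $F=\sum_k(\Theta_k+S_k)^{(k)}\in\mathcal P^{K-1}$. Any $n$ relays determine $F$ by interpolation in $x$. Since $\sum_kS_k=0$, the class of $F$ in $\mathcal I^{K-1}$ is $\Theta_\Sigma$.

\textit{Security:} Fix the inputs. Since $\Phi_m$ is bijective, $X_m$ is uniform on $\prod_kE_k^{K-1}$, which gives relay security. The spaces $E_1$ and $E_2$ together span all polynomials of degree less than $n$, so $Y_1$ is a uniform $(K-1)$-tuple of such polynomials. Setting $x=a_1$ maps the coset of $\mathcal N^{K-1}$ specified by $\Theta_\Sigma$ bijectively onto these tuples. Hence $F$ is uniform on that coset, which gives server security.

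\textit{Metrics:} Counted in symbols of $\F$, an input has size $(K-1)n(n-1)$. Each $X_{m,k}$ has size $(K-1)(n-1)$, and each $Y_m$ has size $(K-1)n$. An individual key has size at most $K(n-1)$, and the source key has size $K(K-1)(n-1)$. These are the rates in Theorem~\ref{thm:rest}.

\end{document}
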